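# Near-Instance-Optimal Click Probability for Cascading Bandits in the Fixed Budget Setting

Claude

*Autonomous unpublished manuscript*

## Contents

1. Notations
2. Motivation
3. Problem Statement
4. Related Work
5. Planned-Exploration Algorithm
6. Bounding the Number of Pulls
7. Analysis For Planned-Exploration Algorithm
8. Inter-dependence
9. Tightness of the Remainder
10. Comparison with Equal Exploration and Sequential Halving
11. Future Directions

## 1 Notations

- $L, K, T$: number of items, list length ($K\le L$), and budget of pulls
- $w_i$: click probability of item $i$, with $W=\sum_i w_i$
- $r_w(S)=1-\prod_{i\in S}(1-w_i)$: click probability of the list $S$
- $V(\mathcal A,w)$: expected click probability of the list reported by algorithm $\mathcal A$
- $V^*(w)$: best value attainable when $w$ is known up to relabelling, defined in (1)
- round on a set of items: a sequence of pulls giving one observation of each item in the set
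- $B_w(n,s)=\binom ns w^s(1-w)^{n-s}$, for a single probability $w$
- $H, R$: the frequently clicked items found in Step 1 of the algorithm, and the remaining items
- $O(\cdot)$: hides absolute constants only

## 2 Motivation

A platform has $T$ user visits in which to experiment, after which it must choose a list that is likely to be clicked. With a large catalogue, the budget is often too small to find the best list. For example, when click probabilities are of order $1/K$, examining every item properly takes about $L$ visits. The platform must then decide how many items to try, which clicks to follow up, and where to place each item. The best decisions depend on the unknown click probabilities.

Kalra and Patel [1] study fixed-budget cascading bandits and ask how their algorithms compare with the best possible one. We answer this kind of question for the click probability of the final list, with independent clicks. One algorithm obtains, on every instance, a $1-\varepsilon$ fraction of what any algorithm designed for that instance could obtain with the same budget, minus a remainder. For fixed $\varepsilon$, the remainder is $(K+L/K)/T$ up to logarithms. Thus the guarantee can be informative at $T\approx\sqrt L$.

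## 3 Problem Statement

A pull shows an ordered list of at most $K$ distinct items. The user reads it from the top and clicks item $i$ with probability $w_i$, independently of everything else. The pull ends at the first click, and the items after that click are not observed. A short list can be padded at the end, so requiring exactly $K$ items changes nothing.

After at most $T$ pulls, an algorithm reports a set $S$ with $|S|\le K$. Its value is $V(\mathcal A,w)=E[r_w(S)]$. The benchmark is

$$V^*(w)=\sup_{\mathcal B}\frac1{L!}\sum_{\sigma}V(\mathcal B,w\circ\sigma),\tag{1}$$

where $\sigma$ ranges over relabellings of the items and $\mathcal B$ over all adaptive randomized algorithms with budget $T$. The supremum is taken separately for each $w$. So $\mathcal B$ may know all the click probabilities exactly, and lacks only their assignment to labels.

**Theorem 1.** There is an absolute constant $C$ with the following property. For all $L,K,T$ and $\varepsilon\in(0,1)$, an algorithm $\mathcal A$ with budget $T$, depending only on these four numbers, satisfies for every $w\in[0,1]^L$

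$$V(\mathcal A,w)\ \ge\ (1-\varepsilon)V^*(w)-C\left(\frac{\ln(2LT/\varepsilon)}{\varepsilon}\right)^{7}\frac{K+L/K}{T}.$$

There is no prior and no assumption on the gaps. The algorithm solves one linear program, of size polynomial in $L$ and $T$. When $T>K+L/K$, choosing $\varepsilon=((K+L/K)/T)^{1/8}$ gives

$$\sup_w\,\bigl[V^*(w)-V(\mathcal A,w)\bigr]=O\!\left(\ln^7(2LT)\left(\frac{K+L/K}{T}\right)^{1/8}\right).$$

For large catalogues, the remainder cannot be avoided.

**Theorem 2.** There are absolute constants $c,C_0>0$ such that, if $K\ge C_0$, $L\ge C_0K^2$ and $T\ge L/K$, then every algorithm $\mathcal A$ has an instance $w$ with

$$V(\mathcal A,w)\le(1-c)V^*(w)-c\,\frac{L/K}{T}.$$

In this range, and for fixed $\varepsilon\le c$, the remainder in Theorem 1 is therefore optimal up to logarithmic factors. Sections 5–8 prove Theorem 1 and Section 9 proves Theorem 2.

## 4 Related Work

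*Cascading Bandits in Fixed Budget Setting* [1] proposes equal exploration and a sequential halving variant. It bounds the length of a round by a stick-breaking argument, which we use as Lemma 3(a). Section 10 compares both approaches with $V^*$.

*Best Arm Identification for Cascading Bandits in the Fixed Confidence Setting* [2] gives gap-dependent bounds, which [3] converts to a fixed-budget guarantee. These results require enough pulls to separate good items from bad ones throughout the catalogue.

*Minimax Regret for Cascading Bandits* [4] proves cumulative regret $\tilde O(\sqrt{LT})$. Reporting a randomly chosen played list then comes within $\tilde O(\sqrt{L/T})$ of the best list, which gives no information when $T\le L$. Theorem 1 uses the attainable benchmark $V^*$ and is informative from $T\approx K+L/K$ onward, up to logarithms.

*Revisiting Simple Regret* [5] and its predecessor [6] give instance-dependent bounds, up to logarithmic factors, for finding one good arm on a small budget. Near instance optimality for top-$K$ selection at fixed confidence is studied in [7]. For the probability of exact identification at a fixed budget, no algorithm attains the best error exponent on every instance [8, 9]. Theorem 1 shows that a leading constant arbitrarily close to one is attainable for click probability, above the stated remainder.

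*Sequential Design of Experiments via Linear Programming* [10] relaxes a budgeted experiment into single-item policies when the prior is known. Our program is of this type. Its coefficients are estimated using the identity of Good and Robbins [11].

*Instance Optimal Learning of Discrete Distributions* [12] competes with an oracle that knows the instance up to relabelling, a benchmark from compound decision theory. Comparisons of random permutations with independent sampling appear in [13, 14], and empirical Bayes selection is studied in [15, 16]. In those works the data are given in advance. Here both the algorithm and the oracle choose their observations adaptively. The main new step is the bound on such an oracle in Section 8.

## 5 Planned-Exploration Algorithm

The algorithm spends a small part of its budget learning the composition of the catalogue. It then computes and runs an experiment suited to that composition.

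### 5.1 Parameters

It suffices to treat $\varepsilon$ below a small absolute constant and to obtain the factor $1-O(\varepsilon)$. Put

$$\ell=\lceil10\ln(LT/\varepsilon)\rceil,\qquad \delta=e^{-\ell},\qquad \gamma=\Big(\frac\ell\varepsilon\Big)^7\frac{K+L/K}{T}.$$

Assume $\gamma\le1$, since otherwise Theorem 1 is trivial. Let $m$ be the largest power of two not exceeding $\varepsilon TK/(\ell^2L)$, and put

$$D=\lceil8\ell/\varepsilon^2\rceil,\qquad N=\lceil DK/\gamma\rceil,\qquad b=\frac{2D}m,\qquad \rho=\frac{5\ell}{\varepsilon m}.$$

Since $m\ge \ell^5/(2\varepsilon^6\gamma)$ and $K/\gamma\le(\varepsilon/\ell)^7T$,

$$b=O\Big(\frac{\varepsilon^4\gamma}{\ell^4}\Big),\quad \rho=O\Big(\frac{\varepsilon^5\gamma}{\ell^4}\Big),\quad N=O\Big(\frac{\varepsilon^5T}{\ell^6}\Big),\quad \rho N=O\Big(\frac{\varepsilon^3K}{\ell^3}\Big).\tag{2}$$

We also have $\ell/T\le b\le\varepsilon$.

### 5.2 Plans for a single item

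An item is in *state* $(n,s)$ after $n$ observations containing $s$ clicks. We use states with $n\le N$ and $s\le\min(n,D)$. A state is *terminal* if $s=D$ or $n=N$.

A *plan* assigns nonnegative numbers $a,y_1,\dots,y_K$ to each state. We require that $y=\sum_ky_k$ vanish at terminal states and that $a+y\le z$, where

$$z(0,0)=1,\qquad z(n,s)=\frac{n-s}{n}\,y(n-1,s)+\frac sn\,y(n-1,s-1).$$

Terms outside the state space are zero.

An item following the plan is accepted with probability $a/z$, requests an observation at position $k$ with probability $y_k/z$, and is otherwise dropped. By induction on $n$, we have $z\le1$, and an item with click probability $w$ reaches $(n,s)$ with probability $z(n,s)B_w(n,s)$. Every randomized rule that depends only on the state arises in this way. Multiplying a plan by a constant in $[0,1]$ gives another plan.

### 5.3 The linear program

Suppose the items are split into $H$ and $R$, with estimates $\hat w_i<1$ on $H$. Put $h_i=-\ln(1-\hat w_i)$ and

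$$M(n,s)=\sum_{i\in R}B_{w_i}(n,s),\qquad M'(n,s)=\frac{s+1}{n+1}M(n+1,s+1).$$

Direct calculation gives $M'(n,s)=\sum_{i\in R}w_iB_{w_i}(n,s)$. The program $\mathrm{LP}(M)$ chooses a plan and $x\in[0,1]^H$ to

$$\begin{aligned}\text{maximize}\quad&\sum_{i\in H}h_ix_i+\sum_{n,s}aM'\\ \text{subject to}\quad&\sum_{i\in H}x_i+\sum_{n,s}aM\le K,\\ &\sum_{n,s}\Big(y_kM+\sum_{j<k}y_jM'\Big)\le T\qquad(k=1,\dots,K).\end{aligned}$$

Let $\Phi$ be its optimal value. The first constraint limits the size of the reported list. The constraint for position $k$ counts observations at that position and clicks above it.

### 5.4 Algorithm

Every exploration run below uses fresh observations.

1. **Sweep.** Run $m$ rounds on all items, removing each item at its $D$-th click. Let $H$ be the removed items and $R$ the rest. If item $i$ was removed after $\tau_i$ observations, put $\hat w_i=(1-\varepsilon)D/\tau_i$.

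2. **Survey.** For each power of two $\nu<2N+2$, collect blocks of $\nu$ observations as follows.
   - If $\nu\le m$, run $m$ rounds on $R$ and cut each item's observations into $m/\nu$ blocks.
   - If $\nu>m$, include each item of $R$ independently with probability $m/\nu$ and run $\nu$ rounds on the included items.

   For $1\le n\le N+1$ and $s\le D+1$, let $\nu$ be the least power of two with $\nu\ge n$. Let $X(n,s)$ count the blocks of length $\nu$ with exactly $s$ clicks in their first $n$ entries. Put $\hat M(0,0)=|R|$ and
   $$\hat M(n,s)=\frac{\nu}{m}\cdot\frac{X(n,s)+\ell/\varepsilon}{1-\varepsilon}.$$

3. **Plan.** Solve $\mathrm{LP}(\hat M)$, with $\hat M'$ defined from $\hat M$ as above. Multiply the solution by $1-8\varepsilon$.

4. **Execute.** Let $J=\lceil N/\varepsilon\rceil$. Each item of $R$ independently picks a uniform starting slot $t_i\in\{1,\dots,J\}$ and follows the plan. Its $(n+1)$-th request is served in slot $t_i+n$. Within a slot, requests for position $k$ form queue $k$. Repeatedly pull the list of heads of the nonempty queues, in increasing order of $k$, until all queues are empty.

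5. **Report** the accepted items together with the $\lceil\sum_i x_i\rceil$ items of $H$ having the largest estimates. If there are more than $K$ in total, remove accepted items until $K$ remain.

If Steps 1–2 need more than $5\varepsilon T$ pulls, or Step 4 needs more than $(1-5\varepsilon)T$, stop and report a uniformly random list of $K$ items. Hence the budget is never exceeded.

## 6 Bounding the Number of Pulls

For each run, generate in advance a table of independent Bernoulli$(w_i)$ outcomes for each item. An observation reveals the next entry of that item's table. An item's requests and outcomes then depend only on its own table and its own randomization. We first analyse the algorithm without the two stopping limits.

We use the following Chernoff bounds. If $X$ is a sum of independent variables in $[0,B]$ and $0<t\le1$, each of

$$X\le(1+t)EX+B\ell/t,\qquad X\ge(1-t)EX-B\ell/t\tag{3}$$

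fails with probability at most $\delta$. Every union bound in Sections 6–8 has $O((LT/\varepsilon)^3)$ terms, so its total is $O(1/T)=O(\gamma)$.

### 6.1 Two counting bounds

**Lemma 3.**

(a) A round on $n$ items takes at most (number of clicks) $+\,n/K+1$ pulls.

(b) If queue $k$ of a slot has $\mathrm{obs}_k$ requests, of which $\mathrm{clk}_k$ result in clicks, then the slot takes at most $\max_k(\mathrm{obs}_k+\sum_{j<k}\mathrm{clk}_j)$ pulls.

*Proof.* For (a), always list the next $K$ unobserved items. Every pull except possibly the last either has a click or observes $K$ items.

For (b), let $k$ be a queue that empties last. Every pull either serves this queue or ends at a click from an earlier queue. ∎

### 6.2 The stopping limits

**Lemma 4.**

(a) If $W\le\ell L/K$, Steps 1–2 exceed their limit with probability at most $\delta$.

(b) If the unscaled solution in Step 3 is feasible for $\mathrm{LP}(M)$, Step 4 exceeds its limit with probability $O(\gamma)$.

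*Proof.* (a) There are at most $\ell$ runs, each with at most $\max(m,2N+2)\le\varepsilon T/\ell^2$ rounds. For an upper bound, suppose no item is ever removed. The quantities "clicks plus observations divided by $K$", one for each item and run, are then independent and at most $2\varepsilon T/\ell^2$. Their total mean is at most $\ell m(W+L/K)\le2\varepsilon T$. Lemma 3(a) and (3) with $t=1$ give at most $4\varepsilon T+3\varepsilon T/\ell\le5\varepsilon T$ pulls.

(b) In a fixed slot, $\mathrm{obs}_k+\sum_{j<k}\mathrm{clk}_j$ is a sum of independent indicators, one for each item. A given request falls in this slot with probability at most $1/J$. The position constraint therefore bounds the mean by $(1-8\varepsilon)T/J$.

There are at most $J+N\le(1+\varepsilon)J$ slots. By Lemma 3(b), (3) and a union bound over slots and positions, the number of pulls is at most

$$(1+\varepsilon)J\Big[(1+\varepsilon)(1-8\varepsilon)\frac TJ+\frac\ell\varepsilon\Big]\le(1-6\varepsilon)T+\frac{4N\ell}{\varepsilon^2}\le(1-5\varepsilon)T.\qquad∎$$

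If $W>\ell L/K$, Maclaurin's inequality shows that a random list has expected click probability at least $1-(1-W/L)^K\ge1-\delta$. In that case, stopping early loses at most $\delta$.

Section 7 shows that the hypothesis of Lemma 4(b) holds with probability $1-O(\gamma)$. So for every instance, the stopping limits reduce the value by at most $O(\gamma)$.

## 7 Analysis For Planned-Exploration Algorithm

### 7.1 Good Event

Let $\tau$ be the index of the $D$-th click in a Bernoulli$(w)$ table, with $D/\tau=0$ if $w=0$. Apply (3), with $t=\varepsilon/2$, to the first $\lfloor(1\pm\varepsilon)D/w\rfloor$ entries. With probability at least $1-2\delta$,

$$(1-\varepsilon)D/\tau\le w\le(1+\varepsilon)D/\tau.\tag{4}$$

Thus, with probability $1-O(\gamma)$, Step 1 gives

$$\hat w_i\le w_i\le(1+3\varepsilon)\hat w_i\quad(i\in H),\qquad w_i\le b\quad(i\in R).\tag{5}$$

Given Step 1, $X(n,s)$ is a sum of independent indicators with mean $(m/\nu)M(n,s)$, and $\nu<2n$. By (3), with probability $1-O(\gamma)$, every state satisfies

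$$M\le\hat M\le(1+3\varepsilon)M+\rho n,\qquad M'\le\hat M'\le(1+3\varepsilon)M'+2D\rho.\tag{6}$$

### 7.2 The estimated program

The errors in (6) must be summed over all states. The next lemma controls this sum for every plan at once.

**Lemma 5.** Every plan satisfies $\sum_{n,s}a(n,s)\le e\ell(D+1)$.

*Proof.* An item is accepted with probability $\sum aB_w\le1$, for every $w$. Integrate this inequality against the density $\alpha w^{\alpha-1}$ with $\alpha=1/\ell$, using

$$\int_0^1B_w(n,s)\,\alpha w^{\alpha-1}dw=\frac\alpha{s+\alpha}\prod_{j=s+1}^n\frac j{j+\alpha}\ge\frac{\alpha\, e^{-\alpha(1+\ln N)}}{D+1}\ge\frac1{e\ell(D+1)}.\qquad∎$$

**Lemma 6.** Under (6), an optimal solution of $\mathrm{LP}(\hat M)$ is feasible for $\mathrm{LP}(M)$, where its objective is at least $(1-O(\varepsilon))\Phi-O(\gamma)$.

*Proof.* Feasibility holds because the estimated coefficients dominate the true ones. If $\hat\Phi$ is the estimated optimum, the true objective is at least $(\hat\Phi-2D\rho\sum a)/(1+3\varepsilon)$. Lemma 5 and (2) give $D\rho\sum a=O(\gamma)$. It remains to show $\hat\Phi\ge(1-O(\varepsilon))\Phi$.

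Take an optimal solution of $\mathrm{LP}(M)$. We spread the requests from rarely visited states over all positions. At each state put

$$t=\frac{\rho n}{M+\rho n},\qquad \tilde y_k=(1-t)y_k+\frac{ty}{K},$$

with $t=0$ when $n=0$. This leaves $y$ unchanged, so it is still a plan.

If $w>4D/n$ and $s\le D$, then $B_w(n,s)\le\delta$ by (3). Hence $M'\le(4D/n)M+L\delta$ for $n\ge1$, and so $tM'\le4D\rho+L\delta$. Now (6) gives

$$\tilde y_k\hat M\le(1+3\varepsilon)\Big(y_kM+\frac{\rho n}K\Big),\qquad \sum_{j<k}\tilde y_j\hat M'\le(1+3\varepsilon)\sum_{j<k}y_jM'+O(D\rho+L\delta).$$

There are at most $DN$ nonterminal states. By (2), the left side of each estimated position constraint is at most

$$(1+3\varepsilon)T+DN\cdot O(\rho N/K+D\rho+L\delta)=(1+O(\varepsilon))T.$$

The left side of the estimated size constraint is at most $(1+3\varepsilon)K+\rho N\sum a=(1+O(\varepsilon))K$. The estimated objective is at least $\Phi$. Scaling the solution by $1-O(\varepsilon)$ makes it feasible for $\mathrm{LP}(\hat M)$. ∎

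### 7.3 Value of the reported list

**Proposition 7.** Given any outcome of Step 1 satisfying (5), the algorithm without stopping limits has conditional value at least

$$(1-O(\varepsilon))(1-e^{-\Phi})-O(\gamma).$$

*Proof.* Condition also on a survey satisfying (6), and let $x,a$ denote the scaled solution. The reported items of $H$ have $\sum h_i\ge\sum_Hh_ix_i$. Items of $R$ are accepted independently, and $\sum_Rw_iP(i\text{ accepted})=\sum aM'$. Before any removal in Step 5, therefore,

$$E\prod_{i\in S}(1-w_i)\le\exp\Big(-\sum_Hh_ix_i-\sum aM'\Big).$$

By (3) and the size constraint, at most $1+\ell/\varepsilon$ accepted items are removed, except with probability $\delta$. Removing them costs at most $(1+\ell/\varepsilon)b=O(\gamma)$. The claim follows from Lemma 6, since $1-e^{-t}$ is concave, vanishes at zero, and is 1-Lipschitz on $t\ge0$. ∎

## 8 Inter-dependence

### 8.1 Challenge

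The tables of Section 6 avoid the difficulty raised in [1], because we never condition on how many observations fit into the budget. Bounding $V^*$ involves a different dependence. An algorithm that knows the multiset of click probabilities can learn about one item by observing the others. We must show that this helps very little.

**Proposition 8.** For every partition $H,R$ and estimates $\hat w_i<1$ satisfying (5),

$$V^*(w)\le(1+O(\varepsilon))(1-e^{-\Phi})+O(\gamma).$$

Propositions 7 and 8, with Sections 6.2 and 7.1, give $V(\mathcal A,w)\ge(1-O(\varepsilon))V^*(w)-O(\gamma)$. Rescaling $\varepsilon$ then proves Theorem 1.

The likelihood ratio between a random permutation and independent sampling can be exponential in $|R|$. We first replace each item by a summary with few possible values. This makes the expected logarithm of the ratio polynomial in $\ell/\varepsilon$.

### 8.2 A short summary of an item

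The *path* of an item is its table up to the first terminal state.

**Lemma 9.** There is a set $\mathcal Z$ of size $O(\ell^2/\varepsilon^3)$ such that, for every $w\in[0,b]$, a path can be generated jointly with a summary $Z\in\mathcal Z$ with these properties:

(a) $Z$ determines a number $g(Z)\ge0$ with $g(Z)\le w\le(1+\varepsilon)g(Z)+\gamma/K$.

(b) For any two values of $w$ that can produce the same summary, the conditional laws of the path given that summary are within $\delta$ in total variation.

*Proof.* Let $u_0=\varepsilon D/N\le\gamma/K$. Cover $[0,b]$ by the bins $[0,u_0)$ and $[(1+\varepsilon)^ju_0,(1+\varepsilon)^{j+1}u_0)$ for $j\ge0$. At most $\ell/\varepsilon$ bins are needed. If $w$ lies in the bin $[g,g')$, write $w=g+(g'-g)\xi$.

Generate each observation from an independent instruction:

- with probability $g$, click;
- with probability $g'-g$, consult the next unused flip of a Bernoulli$(\xi)$ coin;
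- otherwise, do not click.

Let $Z$ consist of the bin and the number of heads among the first $D$ flips. This gives (a) and the size bound.

Given $Z$, the first $D$ flips are in uniformly random order, whatever $\xi$ is. The instructions are independent of the flips, and their law depends only on the bin. Couple two values of $w$ using the same instructions and the same first $D$ flips. Their paths agree unless more than $D$ consultations occur within $N$ observations and before the $D$-th "click" instruction.

In the lowest bin, the number of consultations in $N$ observations has mean $\varepsilon D$. In any other bin, the exceptional event requires more than $D$ consultations among the first $2D$ instructions of the first two kinds, and that count has mean at most $2\varepsilon D$. In both cases (3) bounds the probability by $\delta$. ∎

### 8.3 Prices from the linear program

Assume $\Phi\le\ell$, since otherwise Proposition 8 is trivial. Also assume $R\ne\emptyset$; if $R$ is empty, the argument below applies with its terms omitted.

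Let $G$ be the empirical distribution of $(w_i)_{i\in R}$. If $w$ is drawn from $G$, its posterior mean at a reachable state is $\pi=M'/M\le b$.

Linear programming duality gives multipliers $\theta,\lambda_1,\dots,\lambda_K\ge0$ for the size and position constraints such that

$$\Phi=\theta K+T\sum_k\lambda_k+\sum_{i\in H}(h_i-\theta)_++|R|\,v(0,0).\tag{7}$$

Here $v$ is the value function of the following single-item problem, with $w\sim G$. Accepting pays $w-\theta$ and dropping pays zero. At a nonterminal state one may instead observe at position $k$, where an outcome $X\in\{0,1\}$ costs

$$\psi=\lambda_k+X\sum_{j>k}\lambda_j.$$

Indeed, the terms of the Lagrangian that involve the plan equal $|R|$ times its expected net payoff in this problem.

Put $\theta'=\min(\theta,b)$. Dynamic programming gives

$$0\le v\le b,\qquad v\ge\pi-\theta',\qquad v\ge E[v(\text{next state})-\psi],\tag{8}$$

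where the last inequality holds at every nonterminal state and for every position. All terms in (7) are nonnegative, so $\psi\le\Phi/T\le b$.

Now fix any algorithm and run it on a uniformly random relabelling. Freeze the state of each item once it is terminal. Charge $\psi$ for each observation of a nonterminal item of $R$. For each $k$, a pull cannot both reach position $k$ and have a click above $k$. Hence on every run

$$\sum\psi\le T\sum_k\lambda_k.\tag{9}$$

### 8.4 Comparison with independent items

Condition on the labels of the items of $H$, and regard their outcomes as part of the algorithm's randomness. Generate the summaries and paths of the items of $R$ independently by Lemma 9. After its path ends, item $j$ gives fresh Bernoulli$(w_j)$ outcomes.

For $w\sim G$, let $q$ be the law of $Z$ and let $\Gamma_Z$ be the conditional law of the path given $Z$. Replace the path of each item $j$ by an independent draw from $\Gamma_{Z_j}$. By Lemma 9(b), this changes the law of the whole experiment by at most $L\delta$ in total variation. We work in this modified experiment.

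Condition on $(Z_j)_{j\in R}$, indexed by true item, and let $\mathbf c=(c_z)_{z\in\mathcal Z}$ be the counts of the summaries. The summaries attached to the *labels* form a uniformly random sequence with these counts.

Given a label's summary, its path does not depend on which true item it holds. That item can therefore be chosen late. When a label becomes terminal, read its summary and assign it a uniformly random unused item with that summary. The run is thus generated by a randomized procedure that reads paths one entry at a time and reads summaries only at terminal labels. Call its law $P$.

Let $Q$ be the law of the same procedure when the labels' summaries are independent draws from $q$. If no unused item is available for a label, let its later outcomes be zero. Then $P$ is $Q$ conditioned on the counts being $\mathbf c$.

Write $Q(\mathbf c)$ for the probability of those counts. The method of types [17, Theorem 11.1.4] gives

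$$Q(\mathbf c)\ge(|R|+1)^{-|\mathcal Z|}\exp\bigl(-|R|\,\mathrm{KL}(\mathbf c/|R|\,\|\,q)\bigr).$$

Also $|R|\,\mathrm{KL}(\mathbf c/|R|\,\|\,q)\le\sum_z(c_z-|R|q_z)^2/(|R|q_z)$. Before conditioning, $c_z$ is a sum of independent indicators with mean $|R|q_z$, so each summand has expectation at most one. Therefore

$$E\ln\frac1{Q(\mathbf c)}\le|\mathcal Z|\,(1+\ln(L+1))=O(\ell^3/\varepsilon^3).\tag{10}$$

### 8.5 A supermartingale

Under $Q$, the labels carry independent (summary, path) pairs, each distributed as when $w\sim G$. Given the history, the nonterminal labels remain independent. Each has next-click probability $\pi$, and $E_Q[g(Z)\mid\text{history}]\le\pi$ by Lemma 9(a).

Put $\zeta=\varepsilon/b$. Reveal observations one at a time and define

$$Y=\prod_{\text{labels }i}\bigl(1+\zeta v(\text{state of }i)\bigr)\prod_{\text{charged observations}}(1-\zeta\psi),$$

where the first product is over the labels of $R$. The position of an observation is known before its outcome, and $(1+\zeta v)(1-\zeta\psi)\le1+\zeta(v-\psi)$. By (8), $Y$ is a positive $Q$-supermartingale. Its initial value is at most $e^{\zeta|R|v(0,0)}$.

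At the end of the run, put $p_i=g(Z)$ for a nonterminal label and $p_i=\pi$ for a terminal label. Both lie in $[0,b]$. Define

$$Y'=\prod_{i\in S\cap R}\bigl(1+\zeta(p_i-\theta')\bigr)\prod_{\text{charged observations}}(1-\zeta\psi).$$

Conditional independence and (8) give $E_QY'\le E_QY$. By Jensen's inequality,

$$E_P\ln Y'\le\ln\frac{E_QY'}{Q(\mathbf c)}\le\zeta|R|v(0,0)+\ln\frac1{Q(\mathbf c)}.$$

Every factor of $Y'$ has the form $1+t$ with $|t|\le\varepsilon$, so its logarithm is at least $t-\varepsilon|t|$. Average over the conditioning and use (9) and (10). Since $(b/\varepsilon)\,\ell^3/\varepsilon^3=O(\gamma)$ by (2),

$$(1-\varepsilon)E\sum_{S\cap R}p_i\le(1+\varepsilon)\Big(\theta\,E|S\cap R|+T\sum_k\lambda_k\Big)+|R|v(0,0)+O(\gamma).$$

Moreover, $\sum_{S\cap H}h_i\le\theta|S\cap H|+\sum_H(h_i-\theta)_+$ and $|S|\le K$. With (7), this gives

$$E\Big[\sum_{S\cap H}h_i+\sum_{S\cap R}p_i\Big]\le(1+3\varepsilon)\Phi+O(\gamma).\tag{11}$$

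### 8.6 Proof of Proposition 8

We claim that, with probability $1-O(\gamma)$, the true click probability at every label of $R$ satisfies

$$w\le(1+4\varepsilon)p+2\gamma/K.\tag{12}$$

For nonterminal labels this is Lemma 9(a). For terminal labels, consider an unmodified path with $w\sim G$ that ends at $(n,s)$.

If $s<D$, then $\tau>N$, and (4) gives $w\le2D/N\le2\gamma/K$.

If $s=D$, then $\tau=n$. By Markov's inequality, except with probability $2\delta/\varepsilon$, the conditional probability that (4) fails given the terminal state is at most $\varepsilon$. In that case $\pi\ge(1-\varepsilon)^2D/n$, and (4) gives $w\le(1+4\varepsilon)\pi$.

Since $G$ is the law of a uniformly chosen item of $R$, the expected number of exceptional items is $O(L\delta/\varepsilon)$. Modifying the paths adds probability at most $L\delta$. This proves the claim.

Put $\tilde w_i=\hat w_i$ on $H$ and $\tilde w_i=1-e^{-p_i}$ on $R$. By (5), (12) and $p_i\le\varepsilon$, we have $w_i\le(1+6\varepsilon)\tilde w_i+2\gamma/K$.

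The function $r$ is increasing and 1-Lipschitz in each coordinate. It also satisfies $r_{w/t}(S)\ge r_w(S)/t$ for $t\ge1$, as one sees by retaining each click independently with probability $1/t$. Hence

$$r_w(S)\le(1+6\varepsilon)\Big(1-\exp\Big(-\sum_{S\cap H}h_i-\sum_{S\cap R}p_i\Big)\Big)+2\gamma.$$

Take expectations and apply Jensen's inequality and (11). Returning to the unmodified experiment costs at most $L\delta=O(\gamma)$. The algorithm was arbitrary, so Proposition 8 follows, and with it Theorem 1. ∎

## 9 Tightness of the Remainder

We construct two priors. Under the first, clicks must be followed up at length. Under the second, almost the whole budget must be spent searching for one outstanding item. Symbols introduced in this section are local to it.

### 9.1 Two priors

Put $A=10^4$ and $\alpha=1/(20A^2)$. We will choose $\xi>0$ small and then $C_0$ large. A quantity is *negligible* if these choices make it smaller than any prescribed constant. Put

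$$\bar n=\frac{TK}L\ge1,\qquad p=\frac\alpha{\bar n},\qquad u=\frac\xi{\bar nK},\qquad f=\frac1{AuT}=\frac{K^2}{A\xi L}.$$

- **Prior 0.** Independently, each item is *good* ($w=Au$) with probability $f$, and otherwise has $w=u$.
- **Prior 1.** In addition, one uniformly chosen *special* item has an extra independent chance $p$ of being clicked at each observation.

On all these instances $V^*\le p+AuK\le1/\bar n$. It therefore suffices to show that, under one of the priors, $E[V^*(w)-V(\mathcal A,w)]$ is at least a constant times $1/\bar n$. Both priors are exchangeable, so $E V^*(w)$ is at least the average value of any fixed algorithm.

### 9.2 What is attainable under each prior

Consider the following procedure, with parameters $\beta,q,\kappa$. Make $\lfloor\beta TK\rfloor$ observations by equal exploration and keep the clicked items. Put $t_0=\lceil\kappa/q\rceil$ and $j_0=\lceil\log_2(1/f)\rceil$. In stage $j=1,\dots,j_0$, observe each kept item $jt_0$ more times, and keep it if it has at least $jt_0q/2$ new clicks. Report the survivors. The procedure fails if it needs more than $T$ pulls or has more than $K$ survivors.

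An item with $w\ge q$ is lost in stage $j$ with probability at most $e^{-j\kappa/8}$. An item with $w\le q/8$ passes each stage with probability at most $1/4$, by Markov's inequality. Such an item therefore uses at most $2t_0$ further observations on average and survives with probability at most $f^2$.

By Lemma 3(a), the number of pulls beyond $\beta T$ is at most

$$\text{clicks}+\text{rounds}+(\text{further observations})/K.\tag{13}$$

There are at most $2\bar n+t_0j_0^2$ rounds. The special item has at most one click per round, and every other observation is a click with probability at most $A\xi/K$. Note that $fj_0^2$ is negligible.

**Prior 0.** Take $\beta=1/2$, $q=Au$ and $\kappa=16$, so that $t_0\le17fT$. On average, at most $K/(Af)$ ordinary items and $K/2$ good items are initially kept. So (13) has mean at most $(34/A+\text{negligible})T$, and the budget is exceeded with probability at most $0.01$.

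Items survive independently. The expected number of good survivors is at least $K/3$, and that of all survivors is at most $0.6K$. For large $K$, with probability at least $0.8$ the procedure succeeds and reports at least $K/4$ good items. Hence

$$E_0V^*\ge AuK/10.\tag{14}$$

**Prior 1.** Take $\beta=1-\alpha$, $q=p$ and $\kappa=8\ln(2/\alpha)$, so that $t_0\le(2\kappa/\alpha)TK/L$. On average, at most $2\xi L/K=2K/(Af)$ non-special items are initially kept, and all have $w\le q/8$. So the mean of (13) is a negligible fraction of $T$, and the failure probability is negligible.

The special item initially receives at most $2\bar n$ observations, and at least $(1-2\alpha)\bar n$ on average. It is thus clicked with probability at least $\alpha(1-4\alpha)$, and then survives with probability at least $1-\alpha$. Hence

$$E_1V^*\ge p\alpha(1-6\alpha).\tag{15}$$

### 9.3 No algorithm attains both

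Fix $\mathcal A$. Call an observation *deep* if the item has already been observed at least $\lceil1/p\rceil$ times. Let $d\,TK$ be the expected number of deep observations under Prior 0.

**Case $d\le A^{-2}$.** Under Prior 0, an item with at most one click is good with posterior probability at most $2Af$. On average, at most $2uTK$ items are ever clicked. So the expected number of observations made on items with exactly one click is at most $(d+4u/p)TK$.

Each such observation is the second click of a good item with conditional probability at most $2Af\cdot Au$. The expected number of good items with two or more clicks is therefore at most $2AK(d+4u/p)$. The reported list contains at most $2AfK$ other good items on average. Thus

$$E_0V(\mathcal A,w)\le uK\bigl(1+2A^2(d+4u/p)+2A^2f\bigr)\le4uK.$$

By (14), the gap is at least $uK=\xi/\bar n$.

**Case $d>A^{-2}=20\alpha$.** Couple the runs under the two priors until the first extra click. If $n_i$ are the observation counts under Prior 0, an extra click occurs with probability at most

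$$\frac1L\sum_iE\min(1,pn_i)\le\frac{p(1-d)TK}{L}=\alpha(1-d).$$

The special item belongs to the list reported in the Prior 0 run with probability at most $K/L$. Thus

$$E_1V(\mathcal A,w)\le p\bigl(\alpha(1-d)+K/L\bigr)+AuK\le p\alpha(1-19\alpha).$$

By (15), the gap is at least $\alpha^3/\bar n$. This proves Theorem 2. ∎

## 10 Comparison with Equal Exploration and Sequential Halving

Let $L=K^2$ and $K\to\infty$. In each example below $V^*\to1$ and $T\ge K^{3/2}$, so by Theorem 1 planned exploration has value tending to one. The simpler algorithm has value tending to zero.

### 10.1 Equal-Exploration Algorithm

Take $T=\lceil K^{3/2}\rceil$ and $A=\ln K$. Independently, let each item be good ($w=A/K$) with probability $f=K^{-1/3}$, and otherwise have $w=1/(AK)$.

Run $K$ rounds on $\lceil2K^{4/3}\rceil$ items and keep those with at least $A/2$ clicks. With probability tending to one, this takes $o(T)$ pulls and keeps at least $K$ good items and no others. So $EV^*\to1$.

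Equal exploration keeps all observation counts within one of each other, so each is at most $3\sqrt K$. Some item receives five clicks with probability at most $K^2(3A/\sqrt K)^5=o(1)$. An item with at most four clicks is good with posterior probability at most $2fA^8$. Under any reporting rule, the average value is therefore at most $1/A+2fA^9+o(1)\to0$. By Markov's inequality, both limits hold along some sequence of fixed instances.

### 10.2 Sequential Halving

Consider halving [18] with the budget divided equally over $\mathcal P=\Theta(\log L)$ phases, each discarding half of the items in excess of $K$. Take $T=L$ and $A=(\ln L)^{1/4}$. Let $K$ randomly placed items have $w=A/K$, and let the rest have $w=0$.

Running $\lfloor K/2\rfloor$ rounds on all items fits the budget with probability tending to one. It finds each good item with probability tending to one, so $V^*\to1$.

For halving, fix a good item and set its click probability to zero. The two runs agree until its first click. In the altered run it is exchangeable with the other zero items. During the first $j=\lceil\log_2\mathcal P\rceil$ phases, it therefore receives $O(jK/\mathcal P)$ observations on average and survives with probability $O(1/\mathcal P)$.

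In the original run it thus survives with probability $O(Aj/\mathcal P)$. The value, averaged over labellings, is $O(A^2j/\mathcal P)\to0$.

## 11 Future Directions

*Beyond this work*

### 11.1 Large budgets

When $V^*(w)$ is already close to the value of the best list, one would like to match the oracle's small remaining regret within a factor $1+\varepsilon$. Theorem 1 does not give this, and it makes no claim about exact identification.

### 11.2 Dependent clicks

Both the survey and the bound on $V^*$ use independence of clicks. With correlated clicks, an item's value depends on the rest of the list, and a program over single-item plans need not suffice.

*Within this work*

### 11.3 The term $K/T$

Theorem 2 covers $L\ge C_0K^2$. For smaller catalogues, our remainder is dominated by $K/T$, because an item yields at most one observation per pull and the survey must finish early. We have not shown that this term is necessary.

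### 11.4 The seventh power

The factor $(\ell/\varepsilon)^7$ has not been optimized, and it makes the guarantee informative only for very large problems. The correct dependence on $\varepsilon$ remains open.
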